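# Duality for generalized fractional programming: the asymptotic size of regular linear classes with no gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear space of continuous functions on a compact set, containing a positive function, is called \(q\)-exact if no feasible generalized fractional program with data in the space, and with at most \(q\) ratios and constraints in total, has a duality gap. Equivalently, all \(q\)-tuples from the space are generalized subconvexlike. We consider spaces that are \(C^2\) in \(n\) variables near one point and satisfy a first- and second-order nondegeneracy condition there. For every fixed \(q\ge2\), we prove that the largest dimension of such a \(q\)-exact space is \((c+o(1))n^2\). Here \(c=1/2\) for \(q=2\), \(c=1/4\) for \(q=3\), and \(c=1/(8\lceil (q-1)/4\rceil^2)\) for \(q\ge4\). For \(q\ge4\) the constant is attained by quaternionic matrix programs.

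*Keywords:* Generalized fractional programming; Generalized subconvexlikeness; Theorems of alternative; Hidden convexity; Multiple eigenvalues; Division algebras

## 1. Introduction

We study the generalized fractional program
\[
\theta=\inf\Big\{\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\ \Big|\ x\in K,\ h_j(x)\le0,\ j=1,\dots,m\Big\}\tag{P}
\]
and its Lagrangian dual
\[
v(D)=\sup_{u>0,\,v>0}\ \inf_{x\in K}GL(x,u,v),\qquad GL(x,u,v)=\frac{u^Tf(x)+v^Th(x)}{u^Tg(x)}.\tag{D}
\]
Here \(K\) is a compact metric space, \(p\ge1\), \(m\ge0\), the data are continuous, the \(g_i\) are positive, and (P) is feasible. One always has \(v(D)\le\theta\).

Crouzeix et al. [1] developed duality for linear data, and Jagannathan and Schaible [2] and Xu [3] treated convex data. In [4], Yang, Yang and Teo introduced (D) with strictly positive multipliers. They proved strong duality with convexity replaced by the generalized subconvexlikeness of Yang [5]. This raises the question of how much nonconvex data such a hypothesis can admit.

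There are large linear spaces of nonconvex functions in which it holds automatically. Dines [6] proved the required convexity for two real quadratic forms, which is the basis of the S-lemma [7]. Analogous results hold for three complex and for five quaternionic Hermitian forms [8]. Beck [9] obtained strong duality with more constraints for quadratic functions of a matrix variable. Further sufficient conditions continue to appear; see, for example, [10].

We ask how large any such space can be, whether or not its functions are quadratic. Some nondegeneracy is necessary, and we assume one *regular point* of dimension \(n\) (Definition 3.1). Such a point exists, for instance, if \(K\subset\mathbb R^n\) has interior points and the space consists of \(C^2\) functions and contains \(|x|^2\) and the affine functions. Let \(\Delta_q(n)\) be the largest dimension of a linear class with such a point in which \(v(D)=\theta\) whenever \(p+m\le q\). Theorem 5.1 shows that, for every fixed \(q\ge2\),
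\[
\lim_{n\to\infty}\frac{\Delta_q(n)}{n^2}=
\begin{cases}1/2,&q=2,\\ 1/4,&q=3,\\ \dfrac1{8\lceil (q-1)/4\rceil^2},&q\ge4.\end{cases}
\]

A dimension count in the spirit of Kuiper's bound for tight immersions [11] and Zak's bound for secant defective varieties [12] gives the coefficient \(1/(2(q-1))\). This is correct only for \(q=2,3,5\). Our main contribution concerns all other \(q\), where the true coefficient is smaller and decays like \(2/q^2\). We show that a space of quadratic dimension is controlled by associative division algebras, so that no construction can asymptotically improve on the quaternions.

Section 2 relates zero duality gap to theorems of alternative and constructs the large classes. Section 3 reduces the upper bound to a problem on eigenvalue multiplicities, which is solved in Section 4. Section 5 gives the results on duality and saddle points.

## 2. Theorems of alternative

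Throughout, \(q\ge2\) and \(d=q-1\). Inequalities between vectors are componentwise.

**Definition 2.1** [5]. A map \(f:K\to\mathbb R^q\) is *generalized subconvexlike* if there is a vector \(\rho>0\) with the following property. For all \(x,y\in K\), \(\alpha\in(0,1)\) and \(\epsilon>0\), some \(z\in K\) and \(k>0\) satisfy
\[
kf(z)\le \alpha f(x)+(1-\alpha)f(y)+\epsilon\rho .
\]

**Theorem 2.1** (Yang [5]). *Let \(f:K\to\mathbb R^q\) be generalized subconvexlike. If \(f(x)<0\) has no solution, then \(\lambda^Tf\ge0\) on \(K\) for some \(\lambda\ge0\), \(\lambda\neq0\).*

**Definition 2.2.** A *linear class* is a linear space \(V\) of continuous real functions on \(K\) that contains a positive function \(g_0\). It is *\(q\)-exact* if \(v(D)=\theta\) for every feasible problem (P) with data in \(V\) and \(p+m\le q\).

We put \(V_0=\{f/g_0\mid f\in V\}\). For a finitely supported probability measure \(\mu\) on \(K\), the mean of \(f\) is denoted by \(\mu(f)\).

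**Theorem 2.2.** *For a linear class \(V\), the following are equivalent.*

(a) *Every \(f\in V^q\) is generalized subconvexlike.*

(b) *If \(f\in V^q\) and \(f(x)\le0\) has no solution, then \(\lambda^Tf>0\) on \(K\) for some \(\lambda>0\).*

(c) *\(V\) is \(q\)-exact.*

(d) *Let \(0\le j\le d\) and \(h,\ell_1,\dots,\ell_j\in V_0\). If a finitely supported probability measure \(\mu\) has \(\mu(\ell_i)=0\) for all \(i\), then some \(z\in K\) has \(\ell_i(z)=0\) for all \(i\) and \(h(z)\le\mu(h)\).*

**Proof.** (a)⇒(b). We follow [4, Theorem 2.2]. The number \(\epsilon=\min_K\max_i f_i/g_0\) is positive. Theorem 2.1, applied to the functions \(f_i-\epsilon g_0\), gives \(\lambda\ge0\) with \(\lambda^Tf>0\) on \(K\). By compactness, this inequality survives a small increase of all the \(\lambda_i\).

(b)⇒(c). For \(\theta'<\theta\), the system \(f-\theta'g\le0\), \(h\le0\) has no solution. Repeat a function if \(p+m<q\), and apply (b). We obtain \(u,v>0\) with \(GL(\cdot,u,v)>\theta'\) on \(K\).

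(c)⇒(d). Put \(\ell_0=-\ell_1-\dots-\ell_j\). For \(t>0\), consider the unconstrained problem with ratios \(g_0(h+t\ell_i)/g_0\), \(0\le i\le j\). Averaging its Lagrangian against \(\mu\) gives \(v(D)\le\mu(h)\). Hence some \(z_t\) satisfies
\[
h(z_t)+t\max_i\ell_i(z_t)\le\mu(h).
\]
The maximum is nonnegative and vanishes only where all \(\ell_i\) vanish. Any limit point of \(z_t\) as \(t\to\infty\) is therefore as required.

(d)⇒(a). Let \(\tilde f=f/g_0\) and \(w=\alpha g_0(x)+(1-\alpha)g_0(y)\). Then \(\alpha f(x)+(1-\alpha)f(y)=w\mu(\tilde f)\) for a probability measure \(\mu\) on \(\{x,y\}\). Apply (d) with \(h=\tilde f_q\) and
\[
\ell_i=\tilde f_i-\tilde f_q-\mu(\tilde f_i-\tilde f_q),\qquad i<q.
\]
This gives \(\tilde f(z)\le\mu(\tilde f)\), so we may take \(k=w/g_0(z)\). □

We now construct large exact classes. Let \(\mathbb F\) be \(\mathbb R\), \(\mathbb C\) or \(\mathbb H\), of real dimension \(\delta\). For positive integers \(r,s,e\), put \(n=\delta sr+e\), and write \(x\in\mathbb R^n\) as \((X,z)\in\mathbb F^{s\times r}\times\mathbb R^e\). On the closed unit ball \(K\) of \(\mathbb R^n\), define
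\[
\hat x=(a^2,\ aX,\ az,\ X^*X,\ |z|^2),\qquad a=1-|x|^2.\tag{2.1}
\]

**Theorem 2.3.** *If \(\delta s\ge d\) and \(e\ge d\), the real components of \(\hat x\) span a \(q\)-exact linear class of dimension*
\[
n+2+r+\delta r(r-1)/2 .
\]

**Proof.** The dimension follows by comparing degrees, since the matrices \(X^*X\) span the Hermitian \(r\times r\) matrices. We take \(g_0=a^2+|x|^2\).

Let \(C\) be the closed convex cone of all \((\alpha,Y,y,G,\gamma)\) with
\[
\begin{pmatrix}\alpha I_s&Y\\Y^*&G\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\alpha I_e&y\\y^T&\gamma\end{pmatrix}\succeq0 .
\]
Members of the class are linear functionals on \(C\), and \(g_0=\alpha+\operatorname{tr}G+\gamma\) has compact level sets in \(C\).

Every ray from the origin in the half-space \(\{(a,x)\mid a\ge0\}\) meets the surface \(a=1-|x|^2\). Hence the nonnegative multiples of the points \(\hat x\) are exactly the points of \(C\) of the following two kinds:

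- \(\alpha>0\), \(\alpha G=Y^*Y\) and \(\alpha\gamma=|y|^2\);
- \(\alpha=0\) and \(\operatorname{rank}G\le s\).

We claim that every other \(c\in C\) admits a linear space of directions, of dimension at least \(d+2\), in which small displacements stay in \(C\). If \(\alpha>0\), we may assume \(\alpha=1\). There are three cases.

If \(\alpha=1\) and \(R=G-Y^*Y\ne0\), choose a nonzero row vector \(v\) with \(v^*v\preceq R\). For a column \(u\in\mathbb F^s\) and \(\sigma\in\mathbb R\), add \(uv\) to \(Y\) and add \(Y^*uv+v^*u^*Y+\sigma v^*v\) to \(G\). Then \(R\) becomes \(R+(\sigma-|u|^2)v^*v\), which is positive semidefinite for small \(u,\sigma\). Together with the direction \(c\), this gives \(\delta s+2\) dimensions.

If \(\alpha=1\) and \(\gamma>|y|^2\), vary \(y\) and \(\gamma\) freely. Together with \(c\), this gives \(e+2\) dimensions.

If \(\alpha=0\) and \(\operatorname{rank}G>s\), use the Hermitian perturbations of \(G\) supported on its range. Their dimension is at least \(s+1+\delta s(s+1)/2\ge\delta s+2\). The claim follows.

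Now take \(h,\ell_i,\mu\) as in Theorem 2.2(d). Consider the set of points of \(C\) at which the functional \(g_0\) equals \(1\) and the functionals \(g_0\ell_i\) vanish. It is compact and convex, and it contains the \(\mu\)-mean of \(\hat x/g_0(x)\). The functional \(g_0h\) attains its minimum on this set at an extreme point. At most \(d+1\) equations were imposed, so the claim shows that this point is \(\hat x/g_0(x)\) for some \(x\in K\). This proves (d). □

**Remark 2.1.** For \(\mathbb F=\mathbb R\), this is essentially a homogenized form of Beck's quadratic matrix programming [9]. The proof is the usual extreme point argument for rank reduction; see Pataki [13]. The variable \(z\) serves only to reach every large \(n\).

## 3. Second-order conditions for exact classes

**Definition 3.1.** A point \(x_0\in K\) is a *regular point of dimension \(n\)* for a linear class \(V\) if the following hold.

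(i) A neighborhood of \(x_0\) is homeomorphic to an open subset of \(\mathbb R^n\), and all members of \(V\) are \(C^2\) in these coordinates.

(ii) The map \(f\mapsto(f(x_0),\nabla f(x_0))\) takes \(V\) onto \(\mathbb R^{n+1}\).

(iii) Some nonnegative \(\varphi\in V\) vanishes exactly at \(x_0\) and has \(\nabla^2\varphi(x_0)\succ0\).

These conditions are preserved when \(V\) is replaced by \(V_0\). The origin is regular for (2.1), with \(\varphi=|x|^2\).

There are two general sources of regular points when \(V\) consists of \(C^2\) functions and contains the affine functions. If \(K\subset\mathbb R^n\) and \(|x|^2\in V\), every interior point is regular. If \(K\) is a compact \(C^2\) submanifold without boundary of a Euclidean space, a point \(x_0\) farthest from the origin is regular, because \(x_0^T(x_0-x)\ge|x-x_0|^2/2\) on \(K\).

**Definition 3.2.** A linear space \(L\) of quadratic forms on \(\mathbb R^n\) is *\(d\)-thick* if it contains a positive definite form and each of its singular positive semidefinite members has nullity at least \(d\).

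**Lemma 3.1.** *Let \(V\) be a \(q\)-exact linear class containing the constants, with a regular point \(x_0\). Suppose that \(f\in V\), \(f\ge0\), \(f(x_0)=0\), and \(\nabla^2f(x_0)\) has nullity \(k<d\). Then \(f\ge\epsilon\varphi\) on \(K\) for some \(\epsilon>0\). In particular, \(k=0\).*

**Proof.** Take \(g_0=1\), and let \(E\) be the kernel of the Hessian. Choose \(\ell=(\ell_1,\dots,\ell_k)\in V^k\), vanishing at \(x_0\), whose differentials there restrict to a basis of \(E^*\). Put \(\Gamma=\{x\in K\mid\ell(x)=0\}\). Near \(x_0\), this is a submanifold whose tangent space is complementary to \(E\). By Taylor's formula, there is \(\epsilon>0\) such that
\[
f\ge\epsilon\varphi\quad\text{on }\Gamma\text{ near }x_0.\tag{3.1}
\]

Suppose that \(f(z)=0\) for some \(z\in\Gamma\setminus\{x_0\}\). Let \(\mu\) give mass \(t\in(0,1)\) to \(z\) and mass \(1-t\) to \(x_0\). Apply Theorem 2.2(d) to \(f\) and the \(k+1\le d\) functions \(\ell_1,\dots,\ell_k,\varphi-t\varphi(z)\). We obtain \(z_t\in\Gamma\) with
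\[
f(z_t)=0,\qquad\varphi(z_t)=t\varphi(z)>0.
\]
As \(t\to0\), compactness gives \(z_t\to x_0\), contrary to (3.1). So \(f>0\) on \(\Gamma\setminus\{x_0\}\). After decreasing \(\epsilon\), the function \(h=f-\epsilon\varphi\) is nonnegative on all of \(\Gamma\).

By Theorem 2.2(d), the convex hull of \((\ell,h)(K)\) misses the ray \(\{0\}\times(-\infty,0)\). Also, \(\ell(K)\) is a neighborhood of \(0\) in \(\mathbb R^k\). Separation therefore gives \(\lambda\in\mathbb R^k\) with \(h+\lambda^T\ell\ge0\) on \(K\). This function vanishes at \(x_0\), so its gradient vanishes there. Since \(\nabla h(x_0)=0\), we get \(\lambda=0\). □

**Theorem 3.1.** *If a \(q\)-exact linear class \(V\) has a regular point of dimension \(n\), then \(\dim V=n+1+\dim L\) for some \(d\)-thick space \(L\) on \(\mathbb R^n\).*

**Proof.** Dividing all data by \(g_0\) changes neither (P) nor (D), so we may assume \(1\in V\). The subspace
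\[
V'=\{f\in V\mid f(x_0)=0,\ \nabla f(x_0)=0\}
\]
has codimension \(n+1\). Let \(L\) be the space of Hessians at \(x_0\) of its members.

Suppose that \(f\in V'\) has a positive definite Hessian. By compactness, there is a least \(t\ge0\) with \(f+t\varphi\ge0\). Lemma 3.1, applied to \(f+t\varphi\), shows that \(t=0\). By passing to a limit, every \(f\in V'\) with a positive semidefinite Hessian is nonnegative.

In particular, a zero Hessian implies \(\pm f\ge0\). Thus \(\dim V'=\dim L\). Lemma 3.1 now also shows that \(L\) is \(d\)-thick. □

**Remark 3.1.** Bounding a space of functions by its Hessians at an extreme point is Kuiper's idea [11]. He used it to show that a tight immersion of an \(n\)-manifold spans at most \(n(n+3)/2\) dimensions. For the role of eigenvalue multiplicities in sufficient conditions for convexity of quadratic images, see [14].

## 4. Spaces of matrices with a multiple least eigenvalue

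Put
\[
c_d=\max_{k\ge d}\frac{\gcd(k,4)}{2k^2}.\tag{4.1}
\]
Then
\[
c_1=\frac12,\qquad c_2=\frac14,\qquad c_d=\frac1{8\lceil d/4\rceil^2}\quad(d\ge3).\tag{4.2}
\]
Indeed, for \(d\ge3\) the maximum is attained at \(\kappa=4\lceil d/4\rceil\). Larger \(k\) give smaller values. An odd \(k\in[d,\kappa)\) satisfies \(\kappa\le2k\), and an even one satisfies \(k\ge6\) and \(\kappa=k+2\le\sqrt2\,k\).

A matrix is called *scalar* if it is a real multiple of the identity. Fix a \(d\)-thick space \(L\) on \(\mathbb R^n\). We first put it in a triangular form.

Let \(Z_0=0\), and let \(A_0\in L\) be positive definite. Once \(Z_j\) is defined, put
\[
L_j=\{B\in L\mid Z_j\subset\ker B\}.
\]
If \(Z_{j-1}\ne\mathbb R^n\), consider the positive semidefinite members of \(L_{j-1}\) whose kernel is strictly larger than \(Z_{j-1}\). The zero form is one of them. Choose one, \(A_j\), whose kernel has the least dimension, and put \(Z_j=\ker A_j\). The process ends with \(Z_J=\mathbb R^n\).

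Choose a complement \(E_j\) of \(Z_{j-1}\) in \(Z_j\), and set
\[
k_j=\dim E_j,\qquad T_j=E_{j+1}\oplus\dots\oplus E_J,\qquad n_j=\dim T_j .
\]
We regard members of \(L_j\) as forms on \(T_j\), where \(A_j\) is positive definite. In \(E_j\) we use a basis that is orthonormal for \(A_{j-1}\). With respect to \(T_{j-1}=E_j\oplus T_j\), write \(B\in L_{j-1}\) as
\[
B=\begin{pmatrix}\beta&b^T\\b&B'\end{pmatrix}.
\]
Let \(\mathcal B_j\) be the space of blocks \(b\) that occur with \(\beta=0\).

**Lemma 4.1.** *The following hold for \(1\le j\le J\).*

(i) *\(k_j\ge d\).*

(ii) *If \(b\in\mathcal B_j\) and \(A\in L_j\) is positive definite on \(T_j\), then \(b^TA^{-1}b\) is scalar.*

(iii) *\(\dim\mathcal B_j\le n_j\), and \(\dim L=J+\sum_j\dim\mathcal B_j\).*

**Proof.** (i) For small \(t>0\), the form \(B=A_j-tA_{j-1}\) has negative index \(k_j\). Its least eigenvalue \(\lambda\) relative to \(A_0\) is negative, so it has multiplicity at most \(k_j\). Since \(B-\lambda A_0\) is singular and positive semidefinite, that multiplicity is at least \(d\).

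(ii) Let \(B\in L_{j-1}\), and write \(A_{j-1}=\begin{pmatrix}I&g^T\\g&G\end{pmatrix}\). Let \(\lambda=\lambda(t)=O(t)\) be the least eigenvalue of \(A+tB\) relative to \(A_{j-1}\) on \(T_{j-1}\). By the minimal choice of \(Z_j\), the form \(A+tB-\lambda A_{j-1}\) has nullity at least \(k_j\) on \(T_{j-1}\). For small \(t\) it is positive definite on \(T_j\), so its Schur complement vanishes:
\[
t\beta-\lambda I=(tb-\lambda g)^T(A+tB'-\lambda G)^{-1}(tb-\lambda g).
\]
The right side is \(O(t^2)\). Dividing by \(t\) and letting \(t\to0\) shows that \(\beta\) is scalar. If \(\beta=0\), then \(\lambda=O(t^2)\), and dividing by \(t^2\) shows that \(b^TA^{-1}b\) is scalar.

(iii) By (ii), a matrix in \(\mathcal B_j\) with zero first column is zero. Hence \(\dim\mathcal B_j\le n_j\). The map \(B\mapsto(\beta,b)\) has kernel \(L_j\), and \(\beta\) ranges over the scalar matrices. Thus \(\dim L_{j-1}=1+\dim\mathcal B_j+\dim L_j\), and we sum over \(j\). □

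Next we derive identities that couple different spaces \(\mathcal B_j\). Fix \(s\le J\), and use in \(T_s\) a basis orthonormal for \(A_s\). For \(j\le s\), let \(M_j\) consist of those \(b\in\mathcal B_j\) whose rows belonging to \(E_{j+1},\dots,E_s\) vanish. We regard its members as \(n_s\times k_j\) matrices. Counting conditions gives
\[
\dim M_j\ge\dim\mathcal B_j-k_j(n_j-n_s).\tag{4.3}
\]

**Lemma 4.2.** *For \(b\in M_j\), \(c_l\in M_l\) \((j<l\le s)\) and every integer \(\nu\ge0\),*
\[
b^T\Big(\sum_{l>j}c_lc_l^T\Big)^{\nu}b\quad\text{is scalar}.\tag{4.4}
\]

**Proof.** Choose \(C_l\in L_{l-1}\) with blocks \(\beta=0\) and \(b=c_l\). For small \(\tau,\epsilon>0\), put \(\tau_l=\tau^{3^{s-l}}\) for \(j<l\le s\), put \(\tau_{s+1}=1\), and let
\[
A=A_s+\sum_{l=j+1}^s\big(\tau_l^2A_{l-1}+\epsilon\tau_lC_l\big)\in L_j .
\]
Let \(D\) act as \(\tau_l^{-1}\) on \(E_l\) for \(j<l\le s\), and as the identity on \(T_s\).

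Let \(\tau\to0\). The form \(\tau_l^2DA_{l-1}D\) tends to the identity block on \(E_l\). In \(\tau_lDC_lD\), the blocks \(c_l\) and \(c_l^T\) are unchanged. All its other entries are \(O(\tau_l/\tau_{l+1}^2)\) and tend to zero. Therefore
\[
DAD\longrightarrow\begin{pmatrix}I&\epsilon c^T\\ \epsilon c&I\end{pmatrix},\qquad c=(c_{j+1},\dots,c_s).
\]
The limit is positive definite for small \(\epsilon\), and then so is \(A\) for small \(\tau\). Since \(Db=b\),
\[
b^TA^{-1}b=b^T(DAD)^{-1}b\longrightarrow b^T(I-\epsilon^2cc^T)^{-1}b .
\]
This limit is scalar by Lemma 4.1(ii). Expanding it in powers of \(\epsilon\) proves (4.4). □

A single space of \(w\times k\) matrices with scalar \(b^Tb\) can have dimension \(w\). The next lemma shows that, in a long family satisfying (4.4), the average dimension is essentially at most \(w\gcd(k,4)/k\).

**Lemma 4.3.** *Let \(M_1,\dots,M_t\) be linear spaces of real \(w\times k\) matrices satisfying (4.4) for all \(j\) and \(\nu\). For every integer \(\rho\ge3\),*
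\[
\sum_{i=1}^t\dim M_i\le\frac{\gcd(k,4)}{k}\,tw+\frac{k^3tw}{\rho}+\rho^{k^2+1}w+3k^6t^4.\tag{4.5}
\]

**Proof.** *Step 1: making the products independent.* Put \(R=3k^4t^2\). For subspaces \(M_i'\subset M_i\), let
\[
N_{ij}=\operatorname{span}\{x^Ty\mid x\in M_i',\ y\in M_j'\},\qquad i<j.
\]
Choose the subspaces to minimize
\[
\sum_i\operatorname{codim}_{M_i}M_i'+R\sum_{i<j}\dim N_{ij}.
\]
Comparison with the choice \(M_i'=M_i\) gives
\[
\sum_i\operatorname{codim}_{M_i}M_i'\le Rk^2t^2=3k^6t^4.\tag{4.6}
\]
By minimality, \(N_{ij}\) does not change if \(M_i'\) and \(M_j'\) are replaced by subspaces of total codimension less than \(R\).

We can therefore select, for every \(i<j\), pairs \((x,y)\in M_i'\times M_j'\) such that:

- the products \(x^Ty\) of the pairs selected for \((i,j)\) form a basis of \(N_{ij}\);
- matrices belonging to different selected pairs have orthogonal ranges.

To see this, select the pairs one at a time. At most \(k^2t^2\) matrices are ever chosen. Orthogonality to all earlier ones imposes at most \(2k^4t^2<R\) linear conditions on \(M_i'\) and \(M_j'\) together. The remaining products thus still span \(N_{ij}\), and an incomplete basis can be extended.

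*Step 2: a condition on cycles.* Every \(P\in N_{ij}\) equals \(b^Tc\) for some \(b\in M_i'\) and \(c\in M_j'\). Indeed, take for \(b\) a suitable combination of the selected \(x\)'s, and for \(c\) the sum of the selected \(y\)'s. By (4.4) with \(\nu=1\), the matrix \(PP^T\) is scalar. So every member of \(N_{ij}\) is a multiple of an orthogonal matrix.

Let \(i=i_0<i_1<\dots<i_\nu=j\), let \(P_r\in N_{i_{r-1}i_r}\) for \(1\le r\le\nu\), and let \(P_0\in N_{ij}\). We claim that
\[
H+H^T\ \text{is scalar},\qquad\text{where }H=P_1\cdots P_\nu P_0^T.\tag{4.7}
\]
For \(\nu=1\), this follows by polarizing \(PP^T\). For \(\nu\ge2\), multilinearity allows us to assume that each \(P_r=x_r^Ty_r\) comes from a selected pair. With real variables \(\alpha_r,\beta_r\), substitute in (4.4)
\[
b=\alpha_0x_0+\alpha_1x_1,\qquad
c_{i_r}=\beta_ry_r+\alpha_{r+1}x_{r+1}\quad(1\le r<\nu),\qquad
c_j=\beta_\nu y_\nu+\beta_0y_0,
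\]
and set all other \(c_l\) equal to zero. The resulting scalar matrix is
\[
\sum_{l_1,\dots,l_\nu}(b^Tc_{l_1})(c_{l_1}^Tc_{l_2})\cdots(c_{l_\nu}^Tb).
\]
Regard \(i_0,\dots,i_\nu\) as the vertices of a cycle, with \(b\) at \(i_0\). A factor joining adjacent vertices is \(\alpha_r\beta_rP_r\) or its transpose. A factor joining distinct nonadjacent vertices is zero. A factor \(c_l^Tc_l\) involves only squares of the variables. Hence only the two traversals of the cycle contribute to the coefficient of \(\prod_{r=0}^\nu\alpha_r\beta_r\). That coefficient is \(H+H^T\), which proves (4.7).

*Step 3: homogeneous sets of indices.* Let \(Q_{ij}\) be the span of all products \(P_1\cdots P_\nu\) along increasing sequences from \(i\) to \(j\), with \(\nu\ge1\). Then
\[
N_{ij}\subset Q_{ij},\qquad Q_{ij}Q_{jl}\subset Q_{il}\quad(i<j<l),\tag{4.8}
\]
and every nonzero \(Q_{ij}\) contains an orthogonal matrix. Call a set \(S\) of indices *homogeneous* if \(\dim Q_{ij}\) is the same for all \(i<j\) in \(S\).

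We show by induction on \(u\) that a set of at least \(\rho^{u+1}\) indices on which \(\dim Q_{ij}\le u\) contains a homogeneous set of size \(\rho\). This is clear for \(u=0\). For \(u\ge1\), the relation "\(i<j\) and \(\dim Q_{ij}=u\)" is transitive on the given set, by (4.8). A chain of size \(\rho\) is homogeneous. If there is no such chain, the set is a union of fewer than \(\rho\) antichains. One of them has at least \(\rho^u\) elements, and on it \(\dim Q_{ij}\le u-1\). This completes the induction.

Since \(\dim Q_{ij}\le k^2\), we can partition \(\{1,\dots,t\}\) into homogeneous sets of size \(\rho\) and a remainder of size less than \(\rho^{k^2+1}\).

*Step 4: a division algebra.* Fix one of these homogeneous sets \(S\). We may multiply each \(M_i'\) on the right by an orthogonal matrix \(O_i\). This replaces \(N_{ij}\) and \(Q_{ij}\) by \(O_i^TN_{ij}O_j\) and \(O_i^TQ_{ij}O_j\), and preserves everything proved so far.

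We claim that, after such a change, there is a unital algebra \(\mathcal F\) of real \(k\times k\) matrices, closed under transposition, such that
\[
H^TH\ \text{is scalar for all }H\in\mathcal F,\qquad N_{ij}\subset\mathcal F\quad(i<j\text{ in }S).\tag{4.9}
\]

If all these \(N_{ij}\) vanish, take \(\mathcal F=\mathbb RI\). Otherwise all \(Q_{ij}\) with \(i<j\) in \(S\) are nonzero. Choose the \(O_i\) successively so that \(I\in Q_{ij}\) for consecutive members of \(S\). By (4.8), every \(Q_{ij}\) with \(i<j\) in \(S\) then contains \(I\) and lies in \(Q_{\min S,\max S}\). Their dimensions are equal, so they all coincide with one space \(\mathcal F\). Since \(\rho\ge3\), (4.8) shows that \(\mathcal F\) is an algebra.

Take an orthogonal \(P_0\) in some nonzero \(N_{ij}\) with \(i<j\) in \(S\). Then \(\mathcal FP_0=\mathcal F\), so \(\mathcal F=Q_{ij}P_0^T\). By (4.7), \(H+H^T\) is scalar for every \(H\in\mathcal F\). Hence \(H^T\in\mathcal F\), and the symmetric matrix \(H^TH\in\mathcal F\) is scalar. This proves (4.9).

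Every nonzero member of \(\mathcal F\) is invertible, so \(\mathcal F\) is an associative real division algebra. By Frobenius' theorem, its dimension \(\delta\) is \(1\), \(2\) or \(4\). Since \(\mathbb R^k\) is a vector space over \(\mathcal F\), the number \(\delta\) divides \(k\). Thus \(\delta\le\gcd(k,4)\).

*Step 5: counting.* Let \(\lambda\) be a linear functional on the \(k\times k\) matrices that vanishes on \(\mathcal F\). The bilinear form \(\lambda(x^Ty)\) on \(\mathbb R^{w\times k}\) has rank at most \(kw\). By (4.9), its pullback under the sum map \(\bigoplus_{i\in S}M_i'\to\mathbb R^{w\times k}\) is block diagonal. So the ranks of its restrictions to the spaces \(M_i'\), \(i\in S\), add up to at most \(kw\).

Let \(M_i''\subset M_i'\) be the intersection of the left kernels of these restrictions, as \(\lambda\) runs through a basis of the annihilator of \(\mathcal F\). Then
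\[
\sum_{i\in S}\operatorname{codim}_{M_i'}M_i''\le k^3w,\qquad x^Ty\in\mathcal F\quad(x,y\in M_i'').
\]
The real span of \(M_i''\mathcal F\) is a right vector space over \(\mathcal F\), on which \(x^Ty\) is a positive definite \(\mathcal F\)-valued Hermitian product. The Gram–Schmidt process gives an orthonormal basis. Its members have mutually orthogonal \(k\)-dimensional ranges in \(\mathbb R^w\), so there are at most \(w/k\) of them. Hence \(\dim M_i''\le\delta w/k\), and
\[
\sum_{i\in S}\dim M_i'\le\rho\,\frac{\gcd(k,4)}k\,w+k^3w .
\]

There are at most \(t/\rho\) sets \(S\). For an index in the remainder we use \(\dim M_i\le w\), which follows from (4.4) with \(\nu=0\) as in Lemma 4.1(iii). Adding (4.6) gives (4.5). □

**Theorem 4.1.** *For every \(d\ge1\) there are \(C,\gamma>0\), depending only on \(d\), such that every \(d\)-thick space \(L\) on \(\mathbb R^n\) satisfies*
\[
\dim L\le c_dn^2+Cn^{2-\gamma}.
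\]

**Proof.** We may assume that \(n\) is large in terms of \(d\). If \(k_j\ge1/(2c_d)\), Lemma 4.1(iii) gives
\[
\dim\mathcal B_j\le n_j\le2c_dk_jn_j.\tag{4.10}
\]

By Lemma 4.1(i), the remaining \(k_j\) take values \(k\) with \(d\le k<1/(2c_d)\). There are finitely many such values. Fix one, and put
\[
\rho=\lfloor n^{1/(3k^2+7)}\rfloor,\qquad t_0=\rho^{k^2+2}.
\]
Then \(\rho\ge3\) and \(t_0^3\le n/\rho\).

Divide the indices with \(k_j=k\), in increasing order, into groups of size \(t_0\), the last group being possibly smaller. For a group with largest index \(s\), form the spaces \(M_j\) of Lemma 4.2 for \(j\) in the group. Lemma 4.3 applies to them with \(w=n_s\le n_j\).

The losses in (4.3) within a group with smallest index \(s'\) total at most \(kt_0(n_{s'}-n_s)\). Over all groups they total at most \(kt_0n\). There are at most \(2n/t_0\) groups, so
\[
\sum_{k_j=k}\dim\mathcal B_j\le\frac{\gcd(k,4)}k\sum_{k_j=k}n_j+kt_0n+\frac{k^3n^2}{\rho}+\frac{2n}{t_0}\Big(\frac{t_0n}{\rho}+3k^6t_0^4\Big).
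\]
All terms after the first are \(O(n^2/\rho)\). By (4.1), \(\gcd(k,4)/k\le2c_dk\). Combining this with (4.10) and Lemma 4.1(iii), we obtain
\[
\dim L\le J+2c_d\sum_jk_jn_j+O(n^{2-\gamma})
\]
for some \(\gamma\in(0,1]\) depending only on \(d\). Finally, \(J\le n\) and
\[
\sum_jk_jn_j=\sum_{j<l}k_jk_l\le n^2/2 .\qquad\square
\]

**Remark 4.1.** Consider a linear space of real symmetric matrices in which the least eigenvalue of every member has multiplicity at least \(d\). Adjoining \(I\) makes it \(d\)-thick, so Theorem 4.1 bounds its dimension. Friedland and Loewy [15] studied the opposite question of when a space must contain a nonzero matrix with a multiple extreme eigenvalue.

**Remark 4.2.** The triangular form above resembles Vinberg's description of homogeneous cones [16], but \(L\) has no multiplicative structure at the outset. Nor do multiple eigenvalues force a block decomposition, as Laffey's counterexample to Kippenhahn's conjecture shows [17]. Lemma 4.3 recovers the algebra after discarding parts of lower order.

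## 5. Duality of generalized fractional programming

Let \(\Delta_q(n)\) be the largest dimension of a \(q\)-exact linear class, on any compact metric space, that has a regular point of dimension \(n\).

**Theorem 5.1.** *Fix \(q\ge2\), and let \(c_{q-1}\) be given by (4.2). There are \(C,\gamma>0\), depending only on \(q\), such that for all sufficiently large \(n\),*
\[
c_{q-1}n^2-Cn\le\Delta_q(n)\le c_{q-1}n^2+Cn^{2-\gamma}.
\]
*The lower bound is achieved by classes of polynomials of degree at most four on the unit ball of \(\mathbb R^n\).*

**Proof.** The upper bound follows from Theorems 3.1 and 4.1.

For the lower bound, let \(\kappa\) attain the maximum in (4.1), and let \(\mathbb F\) have dimension \(\delta=\gcd(\kappa,4)\). For \(n\ge2\kappa\), apply Theorem 2.3 with
\[
s=\kappa/\delta,\qquad r=\lfloor n/\kappa\rfloor-1,\qquad e=n-\kappa r\ge\kappa .
\]
The resulting class is \(q\)-exact, and the origin is a regular point of dimension \(n\). Its dimension is
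\[
\frac{\delta n^2}{2\kappa^2}+O(n)=c_{q-1}n^2+O(n).\qquad\square
\]

For \(m=0\), a *\(GL\)-saddle point* is a saddle point of \(GL\) on \(K\times\Lambda\), where \(\Lambda\) is the unit simplex in \(\mathbb R^p\); see [4].

**Corollary 5.1.** *Fix \(q\ge2\) and \(\epsilon>0\), and let \(n\) be sufficiently large. Suppose that a linear class \(V\) has a regular point of dimension \(n\) and that \(\dim V\ge(c_{q-1}+\epsilon)n^2\). Then some \(q\)-tuple from \(V\) is not generalized subconvexlike. Moreover, some problem (P) with data in \(V\), with \(m=0\), \(p\le q\) and a common denominator, has \(v(D)<\theta\) and has no \(GL\)-saddle point.*

**Proof.** By Theorem 5.1, all the conditions of Theorem 2.2 fail. The proof of (c)⇒(d) used only problems of the stated form, so one of them has \(v(D)<\theta\). If it had a saddle point \((\bar x,\bar u)\), then
\[
\theta\le\max_{u\in\Lambda}GL(\bar x,u)=\min_{x\in K}GL(x,\bar u)\le v(D).
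\]
The last inequality holds because \(\min_xGL(x,u)\) is continuous on \(\Lambda\). This is a contradiction. □

**Remark 5.1.** Lemma 4.1 alone gives \(\dim L\le J+\sum_jn_j\le n^2/(2d)+n\). This is the elementary count mentioned in the introduction. It compares with Theorem 5.1 as follows.

| \(q\) | 2 | 3 | 4 | 5 | 6 | 9 | 13 | \(q\to\infty\) |
|---|---|---|---|---|---|---|---|---|
| elementary coefficient | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 | 1/16 | 1/24 | \(\sim1/(2q)\) |
| true coefficient | 1/2 | 1/4 | 1/8 | 1/8 | 1/32 | 1/32 | 1/72 | \(\sim2/q^2\) |

To leading order, duality for four functions restricts the dimension as much as duality for five, and duality for six as much as duality for nine. When \(4\) divides \(q-1\), the quaternionic classes of Theorem 2.3 are asymptotically four times as large as the real ones.

**Remark 5.2.** The regular point cannot be dispensed with. Take a smooth path, defined on \([0,1]\), that runs through all the edges of a simplex and stops at the vertices. Compose it with the affine functions. The extreme points of a hyperplane section of the simplex lie on edges, so Theorem 2.2(d) holds with \(q=2\). This gives \(2\)-exact classes of smooth functions of one variable with arbitrarily large dimension.

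**Remark 5.3.** Theorem 5.1 concerns fixed \(q\) and large \(n\). It does not determine the lower-order terms of \(\Delta_q(n)\), and it does not classify the classes of largest dimension.
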